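# A Sharp Size Threshold for Risk-Aware Successor Features with an Exact Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features do not depend on the task, and they satisfy a Bellman equation. Risk-aware successor features keep both properties by adding a covariance matrix, but they evaluate the entropic utility only approximately. We determine how accurate a representation with both properties can be.

We consider undiscounted episodes of length $H$, features in $[0,1]^d$ and reward weights in $[-1,1]^d$. The dimension $d$ and the risk parameter $\beta\neq0$ are fixed, and $H\to\infty$. A representation consists of $N$ real numbers that depend continuously, possibly nonlinearly, on the law of the feature sum, and that admit an exact Bellman update. The best worst-case error has a sharp threshold at $N^{1/d}=n_H:=|\beta|H/(2\log H)$. For $N^{1/d}\le cn_H$ with fixed $c<1$, it is $\Theta(H/N^{1/d})$, which a lookup table over tasks already achieves. For $N=\lfloor(cn_H)^d\rfloor$ with fixed $c>1$, it is $\exp(-H^{1-1/c+o(1)})$.

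The lower bound comes from a rigidity theorem that needs no continuity. A representation with an exact Bellman update and bounded error must encode the entire joint law of binary feature counts when at most $(1-o(1))n_H$ steps remain. Without the Bellman requirement, $\Theta(H^{d/2})$ continuous statistics are necessary and sufficient for fixed error.

## 1 Introduction

Transfer in *reinforcement learning* (RL) requires summaries of past behavior that stay useful when the goal changes. For rewards that are linear in $d$ features, *successor features* (SF) provide such a summary [2]. They consist of $d$ numbers per state and action, are computed by dynamic programming before the task is known, and give the expected return on every task.

Gimelfarb, Barreto, Sanner and Lee [1] extended this framework to the entropic utility. They proved that *generalized policy improvement* (GPI) loses at most $2H\varepsilon$ when the source policies are evaluated with error $\varepsilon$. Their evaluation step uses the mean and covariance of the feature sum, which again satisfy an exact Bellman equation. They also discuss higher cumulants and mixture densities as ways to reduce $\varepsilon$. This leaves open how small $\varepsilon$ can be made with a given amount of storage, and what it costs to keep the Bellman equation.

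**Contributions.** We answer both questions for undiscounted episodes, with $d$ and $\beta\ne0$ fixed and $H\to\infty$. A *sketch* is any function of the law of the feature sum. It is *Bellman closed* if it can be updated exactly.

- If a Bellman-closed sketch confuses any two laws of $D$-step feature counts, then it has large error on some task after about $2D\log D/|\beta|$ steps (Theorem 1). The sketch may be nonlinear, discontinuous and time-dependent.
- For continuous Bellman-closed sketches, we find the optimal error on both sides of a sharp threshold (Theorem 2). The least dimension for fixed error is $(1+o(1))(|\beta|H/(2\log H))^d$. This is within a factor $O(\log^dH)$ of a full joint histogram of the counts.
- For continuous sketches that need not be closed, the least dimension for fixed error is $\Theta(H^{d/2})$ (Theorem 3). Up to logarithms, an exact Bellman equation therefore squares the size.

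| Representation | Exact Bellman equation | Size | Worst-case error |
|---|---|---|---|
| SF, for $\beta=0$ [2] | yes | $d$ | $0$ |
| Mean and covariance [1] | yes | $O(d^2)$ | $\Omega(H)$ (Section 3.1) |
| **Smallest continuous closed sketch** | yes | $(1+o(1))\,n_H^d$ | $\le\varepsilon$ |
| **Smallest continuous sketch** | no | $\Theta(H^{d/2})$ | $\le\varepsilon$ |

*Table 1: Real numbers stored per policy, state, action and time step, for fixed $d$, $\beta$ and $\varepsilon$.*

**Related Work.** Rowland et al. [3] introduced Bellman closedness. For expectations of finitely many test functions of a scalar return, it forces polynomials under discounting and exponential polynomials without discounting [3, 4]. Cho et al. [5] extend this classification to nonlinear statistics that can be estimated without bias. These results identify the closed sketches within certain classes. They do not give the size needed for a prescribed accuracy.

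Upper bounds are known in other metrics. Bringas Miranda et al. [6] obtain Wasserstein error of order range$/m$ from $m$ moments. Wenliang et al. [7] analyze approximately closed mean embeddings, and Wiltzer et al. [8] bound the maximum mean discrepancy of particle and categorical approximations to multivariate returns. The entropic utility can be governed by events of probability $e^{-\Omega(H)}$, so it needs a different analysis. To our knowledge, no lower bound was known on the size of a closed sketch that approximates it across tasks.

Our proofs adapt several classical ideas:

- the weighted Bernstein–Walsh inequality [9] (Lemma 3);
- fast decreasing polynomials [10] and product multipliers in the style of Ingham [11] (Lemma 4);
- the behavior of congruences of convex sets at interior points [12] (Lemma 2);
- the Gaussian identity behind positive random features [13], and the antipodal argument for nonlinear widths [14] (Theorem 3).

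## 2 Preliminaries

### 2.1 Markov Decision Process

We consider finite *Markov decision processes* (MDPs) with $H$ transitions per episode and any number of states. Each transition emits a feature vector $\phi(s,a,s')$. Task $w\in[-1,1]^d$ has reward $\phi^\top w$.

We give the definitions for binary features $\phi\in\{0,1\}^d$, as in the four-room domain of [1]. The lower bounds extend to features in $[0,1]^d$ by restriction, and all our constructions work for such features.

We identify a finitely supported signed measure on $\mathbb Z^d$ with its generating function $\mu(y)=\sum_x\mu_xy^x$, where $y^x=y_1^{x_1}\cdots y_d^{x_d}$. Its positive and negative parts are $\mu_+$ and $\mu_-$. *Degree* always means the largest degree in a single variable. Exponentials and products of vectors are taken coordinatewise.

Let $\mathcal L_t$ be the simplex of laws on $\{0,\dots,t\}^d$. Under a Markov policy $\pi$, the feature sum with $t$ steps remaining has a law $\mu_t^\pi(s,a)\in\mathcal L_t$. These laws are related by *backups*
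$$\mu=\sum_ip_i\,y^{\phi_i}\mu_i,\qquad \mu_i\in\mathcal L_t,\quad\mu\in\mathcal L_{t+1},\tag{1}$$
where $i$ ranges over successors, with probabilities $p_i$ and features $\phi_i$.

### 2.2 Entropic Utility

Fix $\beta\ne0$ and write $b=|\beta|$. The entropic utility of $\mu$ on task $w$ is
$$U(\mu,w)=\frac1\beta\log\mathbb E_{x\sim\mu}\,e^{\beta w^\top x}=\frac1\beta\log\mu(e^{\beta w}).$$
Thus tasks correspond to points $z=\beta w\in[-b,b]^d$.

Suppose the utilities of deterministic source policies are known to within $\varepsilon$ at every state, action and time. Theorem 1 of [1] states that the state–action utility of the GPI policy is then at least that of every source policy, minus $2H\varepsilon$.

### 2.3 Task-Independent Sketches

A *sketch* $S$ is a family of maps $S_t$ from $\mathcal L_t$ to arbitrary sets, for $0\le t\le H$. It may depend on $\beta$ and $H$, but not on the task. It is *continuous of dimension $N$* if every $S_t$ is a continuous map into $\mathbb R^N$. Its error is
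$$\operatorname{err}(S)=\tfrac12\sup\big\{|U(\nu,w)-U(\nu',w)|:\ S_H(\nu)=S_H(\nu'),\ w\in[-1,1]^d\big\}.$$
This is the least worst-case error of a decoder that sees $S_H(\nu)$ and $w$.

The sketch is *Bellman closed* if, in every backup (1), $S_{t+1}(\mu)$ is determined by the list of triples $(p_i,\phi_i,S_t(\mu_i))$. Examples are the mean and covariance, all moments up to a given order, and the $d$ marginal laws.

Another example is any recursion
$$u_{t+1}=\mathbb E\big[B_1^{\phi_1}\cdots B_d^{\phi_d}u_t\big]$$
with commuting matrices $B_j$ and a fixed vector $u_0$, since its solution is $\mu(B_1,\dots,B_d)u_0$. With binary features and no discounting, this covers coordinatewise categorical projection on a fixed grid, as used in [1]. For $d=1$ it also covers the recursion of [7].

Let $\varepsilon^*(H,N)$ be the infimum of the error over continuous Bellman-closed sketches of dimension $N$. Logarithms are natural, constants may depend on $d$ and $\beta$, and
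$$n_H=\frac{bH}{2\log H}.$$

## 3 The Size of Risk-Aware Successor Features

### 3.1 A Motivating Example

Let $d=1$. The three-step laws $(1+3y^2)/4$ and $(3y+y^3)/4$ have the same mean and variance. Their difference is $(1-y)^3/4$. Multiplying it by $(1+y+\dots+y^{k-1})^3$ gives $(1-y^k)^3/4$, which is the difference of
$$\nu=\frac{1+3y^{2k}}4\qquad\text{and}\qquad\nu'=\frac{3y^k+y^{3k}}4.$$
These laws also share their mean and variance. For $\beta<0$, however, $U(\nu,1)\le(\log4)/b$ and $U(\nu',1)\ge k$. With $k=\lfloor H/3\rfloor$, every decoder of the mean and variance therefore has error $\Omega(H)$.

Here the multiplier was chosen for one particular polynomial. A general lower bound needs a multiplier for every polynomial that a sketch might fail to see.

### 3.2 Rigidity of Bellman-Closed Sketches

**Theorem 1 (Amplification of a Collision).** *For every $\delta>0$ there is $C=C(d,\beta,\delta)$ with the following property. Let $S$ be a Bellman-closed sketch such that $S_D$ is not injective on $\mathcal L_D$, for some $D\ge1$.*

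*(a) If $L\ge1$ and $H\ge\frac{2+\delta}{b}D\log D+CDL$, then $\operatorname{err}(S)\ge L$.*

*(b) If $J\in\{1,\dots,D\}$ and $H\ge\frac{2+\delta}{b}D\log\frac DJ+CD$, then $\operatorname{err}(S)\ge e^{-CJ}$.*

The proof is in Appendices B.1–B.4. Let $P$ be the difference of the two confused laws. We first choose a task at which $P$ grows slowly in the imaginary directions. We then cancel this growth with a multiplier of degree about $2D\log D/b$. After a smoothing step, the coefficients of the product, weighted by that task, are almost entirely positive. Its positive and negative parts yield two laws with the same sketch and very different utilities.

**Corollary 1.** *For each $c<1$ there is $c'>0$ such that the following holds for large $H$. If $S$ is Bellman closed and $S_D$ is not injective for some $1\le D\le cn_H$, then $\operatorname{err}(S)\ge c'H/D$.*

In particular, a closed sketch with error $o(\log H)$ cannot discard any information when at most $cn_H$ steps remain.

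### 3.3 Optimal Generalized Policy Evaluation

A continuous injective sketch of $\mathcal L_D$ needs about $D^d$ coordinates. The lower bound that results is attained, including the constant in the threshold.

**Theorem 2 (Sharp Threshold).** *Fix $d$, $\beta\ne0$ and $c>0$, and let $H\to\infty$.*

*(a) If $c<1$, then $\varepsilon^*(H,N)=\Theta(H/N^{1/d})$, uniformly over $1\le N\le(cn_H)^d$.*

*(b) If $c>1$ and $N=\lfloor(cn_H)^d\rfloor$, then $\varepsilon^*(H,N)=\exp(-H^{1-1/c+o(1)})$.*

*Consequently, for fixed $\varepsilon>0$, the least dimension of a continuous Bellman-closed sketch with error at most $\varepsilon$ is*
$$(1+o(1))\left(\frac{|\beta|H}{2\log H}\right)^d.$$

The proof is in Appendix B.5. In both regimes, the upper bound stores the exponentiated utilities of a grid of tasks (Appendix A.1). Below the threshold, it is enough to round $w$ to the grid, and the error is $\Omega(\log H)$ for every choice of closed statistics. Above it, interpolation makes the error, and hence the GPI loss $2H\varepsilon$, smaller than any inverse power of $H$.

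The lower bounds also apply to decisions, whatever rule replaces GPI.

**Corollary 2.** *Suppose $\operatorname{err}(S)>\varepsilon$. There are a task, two source policies and two layered MDPs in which all sketches of the source policies agree, with the following property. In one of the MDPs, any given rule that chooses its first action from these sketches and the task loses more than $2\varepsilon$ against the better source policy, with probability at least $1/2$ over its own randomness.*

### 3.4 Evaluation without an Exact Bellman Equation

**Theorem 3.** *Fix $d$, $\beta\ne0$ and $\varepsilon>0$, and let $H\to\infty$.*

*(a) The least dimension of a continuous sketch, closed or not, with error at most $\varepsilon$ is $\Theta(H^{d/2})$.*

*(b) Given a finite MDP and a Markov policy, backward induction with a nonlinear compression step evaluates all tasks to within $\varepsilon$. It stores $O((H\log H)^{d/2})$ numbers per state, action and time step.*

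The proof is in Appendix B.6. Part (b) is consistent with Theorem 2 because its compression steps are inexact, so the stored numbers need not be a function of the true law.

## 4 Conclusion

For fixed $d$ and $\beta\neq0$, continuous risk-aware successor features with an exact Bellman equation and fixed accuracy must be nearly as large as the joint histogram of the feature counts. We found their optimal size with its leading constant. Giving up exact closedness reduces the size to roughly its square root.

These results concern undiscounted episodes and the worst case over finite MDPs. They count real numbers, and we make no claim about the conditioning or sample complexity of the interpolating decoder. The lower bound does not cover general linear recursions with noncommuting or time-dependent matrices, whose output can depend on the order of the features. Whether such recursions can approach size $H^{d/2}$ remains open.

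## References

[1] M. Gimelfarb, A. Barreto, S. Sanner, C.-G. Lee. Risk-aware transfer in reinforcement learning using successor features. arXiv:2105.14127, 2021.

[2] A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.

[3] M. Rowland et al. Statistics and samples in distributional reinforcement learning. ICML, 2019.

[4] A. Marthe, A. Garivier, C. Vernade. Beyond average return in Markov decision processes. NeurIPS, 2023.

[5] T. Cho et al. Bellman unbiasedness: Toward provably efficient distributional reinforcement learning with general value function approximation. ICML, 2025.

[6] J. Bringas Miranda, A. Garivier, O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.

[7] L. K. Wenliang et al. Distributional Bellman operators over mean embeddings. ICML, 2024.

[8] H. Wiltzer, J. Farebrother, A. Gretton, M. Rowland. Foundations of multivariate distributional reinforcement learning. NeurIPS, 2024.

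[9] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[10] K. G. Ivanov, V. Totik. Fast decreasing polynomials. *Constructive Approximation* 6, 1990.

[11] A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society* 9, 1934.

[12] A. Sokolova, H. Woracek. Congruences of convex algebras. *Journal of Pure and Applied Algebra* 219, 2015.

[13] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[14] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica* 63, 1989.

[15] R. A. Howard, J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science* 18, 1972.

## A Mathematical and Algorithmic Details

Both constructions use the following observation. Suppose that for each $z\in[-b,b]$, some linear combination of $f_1,\dots,f_n$ approximates $e^{zx}$ on $[0,H]$ with relative error at most $\eta\le1/2$. Store the $n^d$ expectations $\mathbb E\prod_jf_{i_j}(x_j)$. For every law on $[0,H]^d$, these determine $\mathbb Ee^{\beta w^\top x}$ up to a factor in $[(1-\eta)^d,(1+\eta)^d]$. Hence, at all time steps,
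$$\text{the evaluation error is at most }2d\eta/b.\tag{2}$$

### A.1 Grids of Tasks

For a finite set $Z\subset\mathbb R^d$, the sketch $(\mathbb Ee^{z^\top x})_{z\in Z}$ is continuous. It is closed because each coordinate satisfies the exponential Bellman equation $u=\sum_ip_ie^{z^\top\phi_i}u_i$ of [15]. We interpolate between grid points using a standard integral representation of fractional powers.

**Lemma 1.** *Let $R>1$, $0\le a<1$, and let $M\ge1$ be an integer. Some real Laurent polynomial with exponents in $[-M,M]$ approximates $y^a$ on $[1/R,R]$ with relative error at most $\eta=2e^{-M/\sqrt R}$.*

*Proof.* The case $a=0$ is trivial. Otherwise,
$$y^a=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{y}{y+u}\,u^{a-1}\,du.\tag{3}$$
Let $T_M$ be the Chebyshev polynomial. For $u\ge1$ put
$$r_u(y)=\frac{T_M(1-2y/R)}{T_M(1+2u/R)}.$$
Then $r_u(-u)=1$. Also $|r_u|\le\eta$ on $[0,R]$, because
$$T_M(1+2u/R)\ge T_M(1+2/R)\ge\tfrac12(1+2/\sqrt R)^M\ge\tfrac12e^{M/\sqrt R}.$$

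Multiply the integrand in (3) by $1-r_u(y)$ when $u\ge1$, and by $1-r_{1/u}(1/y)$ when $u<1$. The pole at $y=-u$ cancels. What remains is a polynomial of degree at most $M$, in $y$ or in $1/y$ respectively.

The original integrand is positive. For $y\in[1/R,R]$, the new integral therefore converges absolutely and lies within $\eta y^a$ of $y^a$. The coefficients of the new integrand are fixed linear combinations of its values at $2M+1$ points of $[1/R,R]$. They are thus integrable, and the integral is a Laurent polynomial of the required form. ∎

Fix $\kappa\in(0,1)$ and set
$$\Delta=\frac{4\kappa\log H}{H},\qquad M=\Big\lfloor\frac H{\log^2H}\Big\rfloor,\qquad K=\lceil b/\Delta\rceil+M,\qquad Z=\Delta\cdot\{-K,\dots,K\}^d.$$
Write a scalar $z\in[-b,b]$ as $\Delta(k+a)$, with $k\in\mathbb Z$ and $0\le a<1$. For $x\in[0,H]$,
$$e^{zx}=e^{zH/2}y^ky^a,\qquad y=e^{\Delta(x-H/2)}\in[H^{-2\kappa},H^{2\kappa}].$$
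Apply Lemma 1 with $R=H^{2\kappa}$, followed by (2). For large $H$, this closed sketch has
$$\text{dimension }(1+o(1))(n_H/\kappa)^d\quad\text{and error at most }\frac{4d}b\,e^{-M/H^\kappa}=\exp(-H^{1-\kappa+o(1)}).\tag{4}$$

### A.2 Gaussian Histograms

Let $2\le L\le H$ and $\ell=\sqrt{H/L}$. Let $\varphi$ be the density of $\mathcal N(0,H)$, and put $f_j(x)=\ell\varphi(j\ell-x)$. Completing the square gives
$$e^{zj\ell-Hz^2/2}f_j(x)=e^{zx}\,\ell\varphi(j\ell-x-Hz).$$
By Poisson summation, for every real $u$,
$$\Big|\sum_{j\in\mathbb Z}\ell\varphi(j\ell-u)-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2k^2L}\le e^{-L}.$$

Keep only the indices with $|j\ell|\le(b+4)H$. Since $|x+Hz|\le(b+1)H$, each omitted point is at distance at least $3H\ge\ell+\sqrt{2LH}$ from $x+Hz$. Comparing with an integral, the omitted terms of the last sum total at most
$$\Pr\big(|\mathcal N(0,H)|\ge\sqrt{2LH}\big)\le e^{-L}.$$
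The relative error is thus at most $2e^{-L}$. By (2), we obtain a linear sketch with
$$\text{dimension }O((HL)^{d/2})\quad\text{and error at most }4de^{-L}/b.\tag{5}$$

## B Proofs of Theoretical Results

### B.1 Propagating a Collision

**Lemma 2.** *Let $S$ be Bellman closed, let $D<H$, and suppose $S_D(\mu)=S_D(\mu')$. Let $Q$ be a real polynomial of degree at most $H-D$. If $\nu,\nu'\in\mathcal L_H$ have full support and $\nu-\nu'=Q\cdot(\mu-\mu')$, then $S_H(\nu)=S_H(\nu')$.*

*Proof.* Every $a_i\in\{0,\dots,H-D\}^d$ is a sum of $H-D$ binary vectors. Apply closedness $H-D-1$ times with a single successor, and then once with a list of successors. This gives
$$S_H\Big(\sum_ip_iy^{a_i}\mu_i\Big)=S_H\Big(\sum_ip_iy^{a_i}\mu_i'\Big)\tag{6}$$
for every probability vector $p$, whenever $S_D(\mu_i)=S_D(\mu_i')$ for all $i$.

Put $A=Q_+\mu+Q_-\mu'$ and $A'=Q_+\mu'+Q_-\mu$, so that $A-A'=\nu-\nu'$. Let $\nu_k=\nu+\frac kn(\nu'-\nu)$ for $0\le k\le n$. The coefficients of these laws have a positive lower bound independent of $n$. For large $n$, the remainder $R_k=\nu_k-A/n$ therefore has nonnegative coefficients, and
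$$\nu_k=R_k+A/n,\qquad\nu_{k+1}=R_k+A'/n.$$
Each monomial of $R_k$ is a point mass in $\mathcal L_D$ shifted by a vector in $\{0,\dots,H-D\}^d$. So (6) gives $S_H(\nu_k)=S_H(\nu_{k+1})$ for every $k<n$. ∎

### B.2 Choosing the Task

**Lemma 3.** *For each $\sigma_0>\pi/(2b)$ there is $C_1$ with the following property. For every nonzero polynomial $P$ of degree at most $D$, there is $z\in[-b,b]^d$ with $P(e^z)\ne0$ such that*
$$|P(e^{z+\xi+i\theta})|\le|P(e^z)|\exp\big(C_1D\|\xi\|_1+\sigma_0D\|\theta\|_1\big)$$
*for all $\xi\in[-1,1]^d$ and $\theta\in\mathbb R^d$.*

*Proof.* Since $\sigma_0/\pi>1/(2b)$, there is a Lipschitz probability density $\rho\le\sigma_0/\pi$ on $\mathbb R$ that vanishes outside $[-b,b]$. Define
$$v(y)=\int\log|y-e^u|\,\rho(u)\,du,\qquad I=[e^{-b},e^b].$$
This is the logarithmic potential of a bounded density on $I$. It is continuous on $\mathbb C$, harmonic off $I$, and equal to $\log|y|+o(1)$ at infinity.

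For a nonzero univariate complex polynomial $p$ of degree at most $D$, the function $\log|p|-Dv$ is subharmonic off $I$ and bounded above near infinity. By the maximum principle, it is bounded by its maximum on $I$. Applying this to one variable at a time shows that
$$|P(y)|\exp\Big(-D\sum_jv(y_j)\Big)$$
attains its maximum over $\mathbb C^d$ at some $e^z\in I^d$. The maximum is positive. It remains to bound the increments of $v$.

For real $x$ and $\theta$,
$$v(e^{x+i\theta})-v(e^x)=\frac12\int\log\Big(1+\frac{\sin^2(\theta/2)}{\sinh^2((x-u)/2)}\Big)\rho(u)\,du\le\frac{\sigma_0}{2\pi}\int_{\mathbb R}\log\Big(1+\frac{\theta^2}{u^2}\Big)du=\sigma_0|\theta|.$$
Also,
$$v(e^x)=x+\int\log|1-e^u|\,\rho(x+u)\,du.$$
The function $\log|1-e^u|$ is locally integrable, and $\rho$ is Lipschitz with compact support. Hence $v(e^x)$ is Lipschitz on $[-b-1,b+1]$, and we take $C_1$ to be its Lipschitz constant. ∎

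### B.3 The Multiplier

**Lemma 4.** *Let $0<\sigma<\pi\alpha/2$. There is $C_2$ such that, for all integers $1\le J\le D$, some real univariate Laurent polynomial $q$ with $q(1)=1$ has the following two properties.*

1. *Its exponents lie in $[-m,m]$, for an integer $1\le m\le\alpha D\log(D/J)+C_2D$.*
2. *For $|\xi|\le1/D$ and $|\theta|\le\pi$, it satisfies $|q(e^{\xi+i\theta})|\le\exp(C_2J-\sigma D|\theta|)$.*

*Proof.* The identity $\sum_{k\in\mathbb Z}(u+k\pi)^{-2}=\sin^{-2}u$ and integration by parts give
$$\int_0^\infty\frac{-\log|\cos u|}{u^2}\,du=\int_0^{\pi/2}\frac{-\log\cos u}{\sin^2u}\,du=\frac\pi2.$$
For $\gamma\in(0,1)$ let $\chi(u)=-\log\max(|\cos u|,\gamma)$. This function is even and $(1/\gamma)$-Lipschitz, with values in $[0,\log(1/\gamma)]$. By monotone convergence and the substitution $u=1/v$, we can fix $\gamma$ and $R>1$ such that
$$\kappa:=\int_{1/R}^R\chi(1/v)\,dv-\frac\sigma\alpha>0.$$
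Set
$$\theta_0=\min\Big(1,\frac1{\alpha R},\frac{\kappa\gamma}R\Big),\qquad n=\Big\lceil\frac{\pi\sigma D}{\sin^2(\theta_0/2)}\Big\rceil,\qquad m_j=\Big\lceil\frac{\alpha D}j\Big\rceil,$$
and define
$$q(e^\zeta)=\cosh^{2n}(\zeta/2)\prod_{J<j\le D}\cosh(m_j\zeta).$$
Property 1 holds with $m=n+\sum_{J<j\le D}m_j\le n+D+\alpha D\log(D/J)$.

For property 2, write $\zeta=\xi+i\theta$. Then
$$|\cosh(m_j\zeta)|^2=\cos^2(m_j\theta)+\sinh^2(m_j\xi)\le e^{-2\chi(m_j\theta)}\big(1+\gamma^{-2}\sinh^2(m_j\xi)\big),$$
$$|\cosh(\zeta/2)|^2\le\exp\big(\sinh^2(\xi/2)-\sin^2(\theta/2)\big).$$
Since $|m_j\xi|\le(\alpha+1)/j$ and $n=O(D)$, both $\sum_j\sinh^2(m_j\xi)$ and $n\sinh^2(\xi/2)$ are bounded. Therefore
$$\log|q(e^\zeta)|\le O(1)-n\sin^2(\theta/2)-\sum_{J<j\le D}\chi(m_j\theta).\tag{7}$$
This settles $\theta=0$. It also settles $\theta_0\le|\theta|\le\pi$, where $n\sin^2(\theta/2)\ge\sigma D|\theta|$.

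For $0<|\theta|<\theta_0$, put $X=\alpha D|\theta|$ and consider the integers $j\in[X/R,XR]$. There are at most $XR$ of them. Each lies in $[1,D]$ and satisfies $\big|m_j|\theta|-X/j\big|\le\theta_0$.

The function $\chi(1/v)$ on $[1/R,R]$, extended by zero, has finite total variation $V$. Its Riemann sum with mesh $1/X$ is within $V/X$ of its integral. Hence
$$\sum_{j=1}^D\chi(m_j\theta)\ge X\Big(\frac\sigma\alpha+\kappa\Big)-V-\frac{XR\theta_0}\gamma\ge\sigma D|\theta|-V.$$
Removing the terms $j\le J$ costs at most $J\log(1/\gamma)$. Substituting into (7) proves property 2. ∎

### B.4 Proof of Theorem 1

Let $\mu\ne\mu'$ satisfy $S_D(\mu)=S_D(\mu')$, and put $P=\mu-\mu'$. Then $P\ne0$ and $P(\mathbf 1)=0$. Set $\alpha=(1+\delta/2)/b$, and fix
$$\frac\pi{2b}<\sigma_0<\sigma<\frac{\pi\alpha}2.$$
Take $z$ from Lemma 3, and take $q$ and $m$ from Lemma 4.

**Step 1: a localized multiple of $P$.** Define
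$$G(y)=\frac{P(e^zy)}{P(e^z)}\prod_{j=1}^dq(y_j)=\sum_xg_xy^x.$$
Its coefficients are real and sum to $1$. For $\|\xi\|_\infty\le1/D$ and $\theta\in[-\pi,\pi]^d$, the two lemmas give
$$|G(e^{\xi+i\theta})|\le\exp\big(dC_1+dC_2J-(\sigma-\sigma_0)D\|\theta\|_1\big).$$
Apply the formula
$$g_xe^{\xi^\top x}=(2\pi)^{-d}\int_{[-\pi,\pi]^d}G(e^{\xi+i\theta})e^{-i\theta^\top x}\,d\theta$$
with $\xi_j=\operatorname{sign}(x_j)/D$. This yields $|g_x|\le e^{O(J)}D^{-d}e^{-\|x\|_1/D}$. Since $\sum_{k\in\mathbb Z}e^{-|k|/(2D)}\le5D$, there is $C_3=C_3(d,\beta,\delta)>0$ with
$$\sum_x|g_x|\,e^{\|x\|_1/(2D)}\le e^{C_3J}.\tag{8}$$

**Step 2: from multiples to laws.** Let $k$ be a nonzero real Laurent polynomial with exponents in $[-r,r]^d$, where $r\ge0$ is an integer. Put $f=Gk$. We claim that
$$H\ge D+2(m+r)\quad\Longrightarrow\quad\operatorname{err}(S)\ge\frac1{2b}\log\frac{f_+(\mathbf 1)}{f_-(\mathbf 1)}.\tag{9}$$

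Let $F(y)=(y_1\cdots y_d)^{m+r}f(e^{-z}y)$. Then $F=PQ$ for a nonzero real polynomial $Q$ of degree at most $2(m+r)$. Since $P(\mathbf 1)=0$, we have $F_+(\mathbf 1)=F_-(\mathbf 1)>0$. The substitution preserves the signs of the coefficients, so
$$\frac{F_+(e^z)}{F_-(e^z)}=\frac{f_+(\mathbf 1)}{f_-(\mathbf 1)}.$$

Let $E$ be the uniform law in $\mathcal L_H$. For $\tau>0$ put
$$\nu=\frac{F_++\tau E}{F_+(\mathbf 1)+\tau},\qquad\nu'=\frac{F_-+\tau E}{F_+(\mathbf 1)+\tau}.$$
These laws have full support, and their difference is a scalar multiple of $PQ$. By Lemma 2 they have the same sketch. Comparing their utilities at $w=z/\beta$ and letting $\tau\to0$ proves (9).

**Step 3: part (b).** Take $k=1$ and $r=0$. Then $f_+(\mathbf 1)-f_-(\mathbf 1)=1$, and (8) gives $f_-(\mathbf 1)\le e^{C_3J}$. Moreover,
$$D+2m\le\frac{2+\delta}bD\log\frac DJ+(2C_2+1)D.$$
For a large enough $C$, (9) therefore applies and gives
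$$\operatorname{err}(S)\ge\frac1{2b}\log\big(1+e^{-C_3J}\big)\ge e^{-CJ}.$$

**Step 4: part (a).** Take $J=1$ and $B=e^{C_3}>1$. Let $p$ be the probability mass function on $\mathbb Z^d$ proportional to $e^{-\|x\|_1/(2BD)}$. By the triangle inequality and convexity of the exponential,
$$\Big|\frac{p(x-u)}{p(x)}-1\Big|\le e^{\|u\|_1/(2BD)}-1\le\frac{e^{\|u\|_1/(2D)}-1}B.$$
Together with (8), this shows that the convolution $g*p$ is nonnegative:
$$\frac{(g*p)(x)}{p(x)}=1+\sum_ug_u\Big(\frac{p(x-u)}{p(x)}-1\Big)\ge0.$$
Its total mass is $1$.

Let $k$ be the restriction of $p$ to $[-r,r]^d$, where
$$r=\big\lceil2BD\,(2bL+\log(2Bd))\big\rceil=O(DL).$$
The discarded mass is at most $de^{-r/(2BD)}$, and $\|g\|_1\le B$. So $f=Gk$ is within $\frac12e^{-2bL}$ of $g*p$ in $\ell_1$. It follows that $f_-(\mathbf 1)\le\frac12e^{-2bL}$ and $f_+(\mathbf 1)\ge\frac12$.

Finally, $D+2(m+r)\le\frac{2+\delta}bD\log D+CDL$ for a large enough $C$. Then (9) gives $\operatorname{err}(S)\ge L$. ∎

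### B.5 Proofs of Theorem 2 and the Corollaries

*Proof of Corollary 1.* Choose $\delta>0$ with $\kappa:=1-(1+\delta/2)c>0$. For $D\le cn_H$ and large $H$,
$$\frac{2+\delta}bD\log D\le(1-\kappa)H.$$
Apply Theorem 1(a) with $L=\kappa H/(CD)$. This is at least $1$ for large $H$, because $H/D=\Omega(\log H)$. ∎

*Proof of Theorem 2.* Put $D=\lfloor N^{1/d}\rfloor+1$, which is less than $H$ for large $H$. The simplex $\mathcal L_D$ has dimension $(D+1)^d-1>N$. By invariance of domain, no continuous map from $\mathcal L_D$ to $\mathbb R^N$ is injective.

(a) For large $H$ we have $D\le\frac{1+c}2n_H$, and always $D\le2N^{1/d}$. Corollary 1 gives the lower bound.

For the upper bound, split $[-1,1]^d$ into $n^d$ equal cubes, where $n=\lfloor N^{1/d}\rfloor$. Store $\mathbb Ee^{\beta w^\top x}$ at their centers. This sketch is closed. Since $|U(\mu,w)-U(\mu,w')|\le H\|w-w'\|_1$, its error is at most $dH/n\le2dH/N^{1/d}$.

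(b) For every $\kappa\in(1/c,1)$, the sketch in (4) has dimension at most $N$ once $H$ is large. Letting $\kappa\downarrow1/c$ gives the upper bound.

For the lower bound, fix $a\in(1-1/c,1)$ and choose $\delta>0$ with $(1+\delta/2)c(1-a)<1$. Let $J=\lceil H^a\rceil$. For large $H$ we have $J\le D$ and
$$\frac{2+\delta}bD\log\frac DJ+CD\le(1+\delta/2)c(1-a)H+o(H)\le H.$$
Theorem 1(b) gives $\varepsilon^*(H,N)\ge e^{-C\lceil H^a\rceil}$. Now let $a\downarrow1-1/c$.

The last assertion follows because the optimal error tends to infinity in (a) and to zero in (b), for every $c\neq1$. ∎

*Proof of Corollary 2.* Choose $\nu,\nu'$ and $w$ with $S_H(\nu)=S_H(\nu')$ and $U(\nu,w)-U(\nu',w)>2\varepsilon$. For each $x\in\{0,\dots,H\}^d$, attach to the initial state a separate path of $H$ transitions whose binary features sum to $x$. Actions matter only at the initial state.

In the first MDP, action 1 selects a path according to $\nu$, and action 2 according to $\nu'$. In the second MDP the roles are exchanged. Source policy $i$ takes action $i$. The sketches agree between the two MDPs at the initial state and along every path. A rule therefore has the same distribution of first actions in both. In one of them, it selects $\nu'$ with probability at least $1/2$. ∎

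### B.6 Proof of Theorem 3

(a) The upper bound is (5) with a sufficiently large constant $L$.

For the lower bound, choose a constant $A$ such that
$$\gamma:=\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-bA\|k\|_2^2/2}<e^{-2b\varepsilon}.$$
Let $\ell=\lceil\sqrt{AH}\rceil$ and $n=\lfloor H/\ell\rfloor$. For $i\in\{0,\dots,n-1\}^d$, put $x_i=\ell i$ and $a_i=e^{-b\|x_i\|_2^2/(2H)}$.

The set of vectors $v$ with $\|v\|_\infty=1$ and $\sum_ia_iv_i=0$ is homeomorphic, by an odd map, to a sphere of dimension $n^d-2$. To each such $v$ associate the law
$$\mu_v\propto\sum_ia_i(v_i)_+\,y^{x_i}.$$
It depends continuously on $v$, and $\mu_v$ and $\mu_{-v}$ have the same positive normalizing constant.

If $N\le n^d-2$, the Borsuk–Ulam theorem gives $v$ with $S_H(\mu_v)=S_H(\mu_{-v})$. Changing its sign if necessary, we have $v_i=1$ for some $i$. At $z=bx_i/H\in[0,b]^d$,
$$a_je^{z^\top x_j}=a_i^{-1}e^{-b\|x_j-x_i\|_2^2/(2H)}.$$
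Since $\mu_{-v}$ has no atom at $x_i$, this gives $\mu_v(e^z)/\mu_{-v}(e^z)\ge1/\gamma$. Hence $\operatorname{err}(S)>\varepsilon$. Error at most $\varepsilon$ therefore requires $N\ge n^d-1=\Omega(H^{d/2})$.

(b) Use the sketch (5) with $L=\max\{2,\log(8dH/(b\varepsilon))\}$, and let $N=O((H\log H)^{d/2})$ be its dimension. After each backup, replace the resulting law by one that is supported on at most $N+1$ of its atoms and has the same sketch. Such a law exists by Carathéodory's theorem.

Each replacement changes every utility by at most $8de^{-L}/b\le\varepsilon/H$. A backup takes a nonnegative linear combination of exponentiated utilities, so it does not increase the largest utility error. The total error after $H$ steps is at most $\varepsilon$, and each stored law takes $(d+1)(N+1)$ numbers. ∎
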